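# An IIPM for $P_*(\kappa)$-LCP in which $\kappa$ enters the iteration bound additively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $P_*(\kappa)$-linear complementarity problem when $\kappa$ and upper bounds on one solution are given. We construct a deterministic infeasible interior-point algorithm that takes only full steps. In exact arithmetic it finds an $\varepsilon$-solution within
$$O\Big(\sqrt n\,\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\varepsilon}+n^{3/2}\sqrt{1+\kappa}\,\log\big(2n(1+\kappa)\big)\Big)$$
iterations. Thus the coefficient of $\log(1/\varepsilon)$ does not depend on $\kappa$ and has the same order as in linear optimization. Each iteration uses one matrix of order $n$. The first term counts ordinary Newton steps, while an iteration counted by the second may use $O(\log(2n(1+\kappa)))$ right-hand sides.

**Keywords:** infeasible interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, handicap, full step, iteration complexity.

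## 1. Introduction

This paper deals with the linear complementarity problem (LCP)
$$(P)\qquad s=Mx+q,\quad xs=0,\quad x\ge0,\ s\ge0.$$
Here $q\in\mathbf R^n$ and $M\in\mathbf R^{n\times n}$ is a $P_*(\kappa)$-matrix, which means that
$$\Delta x^T\Delta s\ \ge\ -4\kappa\sum_i\max\{\Delta x_i\Delta s_i,0\}\tag{1}$$
whenever $\Delta s=M\Delta x$. The least such $\kappa\ge0$ is called the handicap of $M$. Linear and convex quadratic optimization correspond to $\kappa=0$. Further applications are described in [1].

Kojima et al. [2] introduced this class and showed that a feasible interior-point method can halve the duality gap in $O((1+\kappa)\sqrt n)$ iterations; see also [3, 4]. Infeasible interior-point methods (IIPMs) start from a positive pair $(x^0,s^0)$ with residual $r^0=s^0-Mx^0-q$. Their bounds are expressed through
$$L:=\log\frac E\varepsilon,\qquad E:=\max\{(x^0)^Ts^0,\|r^0\|\}.$$
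Building on the full-Newton step method of Roos [5], Zhu and Zhang [6] and Li, Wu and Zhang [7] obtained $O((1+4\kappa)^{5/2}nL)$ main iterations. Potra and Sheng [8] and, with full-Newton steps, Lee and Yun [9] proved the bound $O((1+\kappa)^2nL)$.

Recently, E.-Nagy and Végh [10] replaced $\kappa$ by its best value under row scaling, at the price of a larger polynomial factor. The closest work to ours is that of Ma, Végh and Vladu [11]. They halve the gap in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps, which is the best general bound we know of in the literature. In all these results, each further digit of accuracy is charged a power of the handicap. Superlinear convergence theorems such as those in [3, 12] avoid this charge, but only beyond a threshold that depends on the instance.

In this paper we separate the handicap from the accuracy. Put
$$\Gamma:=1+4\kappa,\qquad \ell:=\log(2\Gamma n).$$
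Suppose that $\kappa$ is known and that $(P)$ has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$, for given $\rho_p,\rho_d>0$. Starting from $(x^0,s^0)=(\rho_pe,\rho_de)$, our algorithm needs
$$O\big(\sqrt n\,L+\sqrt{\Gamma n}\,\min\{L+\ell,\ n\ell\}\big)\tag{2}$$
iterations. An iteration counted by the second term may solve $O(\ell)$ systems with a common matrix. No condition number occurs in (2), and neither strict feasibility nor strict complementarity is required. Once $L\ge n\ell\sqrt\Gamma$, the bound is $O(\sqrt nL)$. For example, this holds when $n\ge2$, $L\ge n^2$ and $\kappa\le n^2/\log^2n$.

The algorithm shrinks a box that contains a solution, as Chubanov [13] does for linear inequalities. We show that linear feasibility problems suffice to shrink the box, except in at most $7n+1$ rounds. These rounds are charged to coordinates whose bounds are close to their final order of magnitude, in the spirit of the counting arguments of Tardos [14] and Vavasis and Ye [15]. Only in these rounds do we follow a non-monotone central path, using the higher-order steps of [12, 16].

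The notation is as follows. Products, quotients, minima and inequalities of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. For $z=(x,s)\in\mathbf R^{2m}$ we write
$$\bar z:=(s,x),\qquad g(z):=x^Ts,$$
so that $g(a+b)=g(a)+\bar a^Tb+g(b)$. For a set $\mathcal A$ and a vector $u>0$, let $\mathcal A/u:=\{z/u:z\in\mathcal A\}$. Finally,
$$\mathcal A_0:=\{(x,s):s=Mx+q\},\qquad z^0:=(\rho_pe,\rho_de).$$
Arithmetic is exact, and all constants hidden in $O(\cdot)$ are absolute. One technical proof is deferred to the Appendix.

## 2. Preliminaries

As in [7], a pair $(x,s)\ge0$ is an $\varepsilon$-solution if $x^Ts\le\varepsilon$ and $\|s-Mx-q\|\le\varepsilon$.

Let $\mathcal A\subset\mathbf R^{2m}$ be an affine space of dimension $m$ with direction space $\mathcal L$. We call $\mathcal A$ a *$P_*(\kappa)$-space* if (1) holds for all $(\Delta x,\Delta s)\in\mathcal L$. A *solution* of $\mathcal A$ is a point $z\in\mathcal A$ with $z\ge0$ and $g(z)=0$. The space $\mathcal A_0$ is a $P_*(\kappa)$-space. So is $\mathcal A_0/u$ whenever $u>0$ and $u\bar u$ is a multiple of $e$.

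At a point $z=(x,s)>0$, the Newton system is
$$(\Delta x,\Delta s)\in\mathcal L,\qquad s\Delta x+x\Delta s=r.\tag{3}$$
It is uniquely solvable. Indeed, if $r=0$, then $\Delta x_i\Delta s_i<0$ for every nonzero pair $(\Delta x_i,\Delta s_i)$, and (1) forces all pairs to vanish.

We shall use the following standard consequence of (1) several times.

**Lemma 1.** *Let $\mathcal L$ be the direction space of a $P_*(\kappa)$-space. If $a,b\ge0$ and $a-b\in\mathcal L$, then $\bar a^Tb\le\Gamma\,(g(a)+g(b))$.*

*Proof.* For $(\Delta x,\Delta s)=a-b$ we have $\Delta x_i\Delta s_i\le a_ia_{m+i}+b_ib_{m+i}$. Hence (1) gives $g(a)+g(b)-\bar a^Tb\ge-4\kappa(g(a)+g(b))$. $\square$

A *full step of order $N$* from $z$ with target $\mu^+$ is $z^+:=z+\sum_{k=1}^N\Delta z^k$. Here $\Delta z^k=(\Delta x^k,\Delta s^k)$ solves (3) with the right-hand side
$$r^1=\mu^+e-xs,\qquad r^k=-\sum_{j=1}^{k-1}\Delta x^j\Delta s^{k-j}\quad(k\ge2).\tag{4}$$
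For $N=1$ this is the usual full-Newton step. The next lemma is proved in the Appendix.

**Lemma 2.** *Let $\mathcal A\subset\mathbf R^{2m}$ be a $P_*(\kappa)$-space, and let a positive point of $\mathcal A$ with $xs=\mu^0e$ be given. Put $N=1$ if $\kappa=0$, and $N=\lceil\log_3(840(\Gamma m)^{5/2})\rceil$ otherwise. For $0<\mu<\mu^0$, at most $\lceil20\sqrt{\Gamma m}\log(\mu^0/\mu)\rceil$ full steps of order $N$ produce a positive point of $\mathcal A$ with $\|xs/\mu-e\|\le\frac12$.*

### 2.1 The perturbed problems

Let $\mathcal A\subset\mathbf R^{2m}$ be a $P_*(\kappa)$-space and let $0<\delta\le1$. We call $(p,f)$ a *$\delta$-pair* for $\mathcal A$ if
$$p>0,\qquad f\ge0,\qquad p-f\in\mathcal A,\qquad g(p)\le\delta,\qquad\|f\|_1\le\delta.$$
So $p$ has a small gap, and $f$ measures its infeasibility. To find such a pair we use a two-sided version of the artificial problem of [2].

Let $z^c=(x^c,s^c)$ be the point of least norm in $\mathcal A$. If $\|z^c\|_\infty>2m$, then $\mathcal A$ does not meet $[0,1]^{2m}$, and we stop without output. Otherwise put
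$$(\xi^c,y^c):=6me-z^c,\quad\mu^0:=36m^2,\quad a:=6me+\frac{\mu^0e}{y^c},\quad b:=s^c+\frac{\mu^0e}{\xi^c}.$$
The entries of $\xi^c$ and $y^c$ lie in $[4m,8m]$. Hence
$$2e\le a\le15me,\qquad2e\le b\le11me.\tag{5}$$

The perturbed problem has the variables $z=(x,s)\in\mathcal A$ and $f=(\xi,y)\in\mathbf R^{2m}$. Its $3m$ complementary pairs are
$$(x_i+\xi_i,\ s_i+y_i),\qquad(y_i,\ a_i-x_i-\xi_i),\qquad(\xi_i,\ b_i-s_i).\tag{6}$$
They range over an affine space of dimension $3m$. Along any direction of this space, the three products belonging to the index $i$ add up to $\Delta x_i\Delta s_i$. Their positive parts therefore add up to at least $\max\{\Delta x_i\Delta s_i,0\}$, so this space is again a $P_*(\kappa)$-space.

At $z=z^c$, $f=(\xi^c,y^c)$, all entries in (6) are positive and all products equal $\mu^0$. The procedure $\mathrm{Comp}(\mathcal A,\delta)$ applies Lemma 2 from this point with $\mu=\delta/(5\Gamma m)$. It returns $(p,f)$, where $p:=z+f$.

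**Lemma 3.** *The procedure $\mathrm{Comp}(\mathcal A,\delta)$ takes $O(\sqrt{\Gamma m}\log(2\Gamma m/\delta))$ steps. If $\mathcal A$ has a solution $z^*\le e$, then it returns a $\delta$-pair with*
$$p\le15me,\qquad z^*\le10\Gamma m\,p.$$

*Proof.* The step count follows from Lemma 2. If $z^*$ exists, then $\|z^c\|\le\sqrt{2m}$, so there is an output. The final products lie in $[\mu/2,3\mu/2]$, and the gap of the perturbed problem is at most $\frac92m\mu\le\delta/\Gamma$. In particular, $g(p)\le\delta$.

The choice $z=z^*$, $f=0$ solves the perturbed problem. Applying Lemma 1 to this solution and the final iterate, we get
$$\bar p^Tz^*+y^T(a-x^*)+\xi^T(b-s^*)\le\delta.\tag{7}$$
By (5), this gives $\|f\|_1\le\delta$. It also gives
$$z_j^*\le\delta/\bar p_j\le2\delta p_j/\mu=10\Gamma mp_j.$$
Finally, $x+\xi\le a$ and $s+y\le b+\delta e$, so $p\le15me$. $\square$

Linear feasibility is a special case in which the handicap plays no role. Let $\mathcal A\subset\mathbf R^{2n}$ be any affine space with direction space $\mathcal L$, and let $0<v\le e$. Then
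$$\mathcal A':=(\mathcal A/v)\times(\mathcal L/v)^\perp$$
is a $P_*(0)$-space with $m=2n$. Every $z^*\in\mathcal A$ with $0\le z^*\le v$ gives the solution $(z^*/v,0)\le e$ of $\mathcal A'$.

The procedure $\mathrm{Feas}(\mathcal A,v,\delta)$ runs $\mathrm{Comp}(\mathcal A',\delta)$ with $\kappa=0$. It returns the first halves of the two output vectors, multiplied by $v$. Lemma 3 then reads as follows.

**Lemma 4.** *The procedure $\mathrm{Feas}(\mathcal A,v,\delta)$ takes $O(\sqrt n\log(2n/\delta))$ ordinary full-Newton steps. If some $z^*\in\mathcal A$ satisfies $0\le z^*\le v$, then it returns $p,f>0$ with*
$$p-f\in\mathcal A,\qquad\|f\|_1\le\delta,\qquad p\le30n\,v,\qquad z^*\le20n\,p.$$

We apply both procedures only to scalings of $\mathcal A_0$. Eliminating $\Delta\xi_i$ and $\Delta y_i$ from the three Newton equations of (6) leaves one equation in $\Delta x_i$ and $\Delta s_i$ with positive coefficients. Consequently a step of Comp reduces to systems with one matrix $M+D$. A step of Feas reduces to a weighted least-squares problem with matrix $D+M^TD'M$. Here $D$ and $D'$ are positive diagonal matrices. Computing $z^c$ takes one more system of the latter kind. We count each step, and each computation of $z^c$, as one inner iteration.

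We can now describe a main iteration. It starts with an upper bound $u$ on a solution and a set $Z$ that contains exactly one index from each pair $\{i,n+i\}$. The *feasibility phase* guesses that the coordinates in $Z$ lie far below their bounds, and looks for a $\delta$-pair under this guess. If it finds none, the *complementarity phase* computes one. The *centering phase* then selects from each pair a coordinate whose bound can safely be multiplied by $\theta$. These coordinates form the next guess. The details are given in Fig. 1.

---

**IIPM with shrinking bounds for $P_*(\kappa)$-LCP**

**Input:** $M$, $q$, $\kappa$; bounds $\rho_p,\rho_d>0$; an accuracy $0<\varepsilon\le E$.

1. Set $\theta:=1/(22000\,\Gamma n^4)$, $\ \delta:=\theta^6$, $\ \nu:=\varepsilon/(122nE)$, $\ u:=z^0$ and $Z:=\{1,\dots,n\}$.
2. While $1800n^2g(u)>\varepsilon$, set $\mathcal A:=\mathcal A_0/u$ and do the following.
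   - *Feasibility phase.* Let $v_j:=\theta^7$ for $j\in Z$ and $v_j:=1$ otherwise. Set $(p,f):=\mathrm{Feas}(\mathcal A,v,\delta)$.
   - *Complementarity phase.* If no $\delta$-pair was obtained, set $(p,f):=\mathrm{Comp}(\mathcal A,\delta)$.
   - *Centering phase.* Let $v':=\min\{e,\ 3\Gamma\delta e/\bar p\}$. Set $(p',f'):=\mathrm{Feas}(\mathcal A,v',\delta)$.
   - *Update.* Form a new set $Z$: for each $i\le n$, take $i$ if $p'_i\le\theta/(20n)$, and take $n+i$ otherwise. Set $u_j:=\theta u_j$ for $j\in Z$.
3. Set $(p,f):=\mathrm{Feas}(\mathcal A_0/z^0,\ u/z^0,\ \nu)$ and return $z:=(1-\nu)z^0(p-f)+\nu z^0$.

---

Fig. 1. The algorithm

## 3. Analysis of the algorithm

Fix a solution $z^*\le z^0$ of $(P)$. Each update multiplies exactly one bound in every pair by $\theta$. Hence $u\bar u$ remains a multiple of $e$, and $\mathcal A_0/u$ is always a $P_*(\kappa)$-space.

### 3.1 Effect of the centering phase

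The guess made in the feasibility phase may be wrong even when that phase succeeds. We must therefore show that the update is valid for an arbitrary $\delta$-pair.

**Lemma 5.** *If $z^*\le u$ at the start of a main iteration, then this iteration is well defined, and $z^*\le u$ holds at its end.*

*Proof.* The point $\hat z:=z^*/u\le e$ is a solution of $\mathcal A$. By Lemma 3, the centering phase starts with a $\delta$-pair $(p,f)$.

Suppose that $\tilde p,\tilde f\ge0$, $\tilde p-\tilde f\in\mathcal A$ and $\|\tilde f\|_1\le\delta$. Then $g(\tilde f+\hat z)\le\delta^2+\delta\le2\delta$. Lemma 1, applied to $\tilde p$ and $\tilde f+\hat z$, gives
$$\sum_{i=1}^n\big(\tilde p_i\hat z_{n+i}+\tilde p_{n+i}\hat z_i\big)\le\Gamma\big(g(\tilde p)+2\delta\big).\tag{8}$$

First take $(\tilde p,\tilde f)=(p,f)$. We obtain $\bar p^T\hat z\le3\Gamma\delta$, and so $\hat z\le v'$. Lemma 4 therefore applies in the centering phase and yields
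$$p'-f'\in\mathcal A,\qquad\|f'\|_1\le\delta,\qquad p'\le30n\,v',\qquad\hat z\le20n\,p'.\tag{9}$$
By the definition of $v'$,
$$\bar p^Tp'\le180\,\Gamma n^2\delta,\qquad g(p')\le900n^3.$$

Next let $t:=\theta^3$ and take $(\tilde p,\tilde f)=(1-t)(p,f)+t(p',f')$. Since $t^2=\delta$ and $t\Gamma\le1$,
$$g(\tilde p)\le g(p)+t\,\bar p^Tp'+t^2g(p')\le1081n^3\delta.$$
Now (8) shows that
$$t\,p'_i\,\hat z_{n+i}\le1083\,\Gamma n^3\delta,\qquad i=1,\dots,n.\tag{10}$$

If $p'_i\le\theta/(20n)$, then $\hat z_i\le\theta$ by (9). Otherwise (10) gives
$$\hat z_{n+i}\le21660\,\Gamma n^4\theta^2\le\theta.$$
Thus $z_j^*\le\theta u_j$ for every $j$ in the new set $Z$. $\square$

By induction, $z^*\le u\le z^0$ holds throughout the algorithm.

### 3.2 Upper bound for the number of complementarity phases

Only the complementarity phase has a cost that grows like a power of $\Gamma$. The number of times it is needed can be bounded independently of $\varepsilon$.

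**Lemma 6.** *The complementarity phase is executed at most $7n+1$ times.*

*Proof.* Consider the start of a main iteration, and suppose that $z_j^*\le\theta^7u_j$ for all $j\in Z$. Then $z^*/u\le v$. By Lemma 4, the feasibility phase returns $(p,f)$ with $\|f\|_1\le\delta$ and
$$g(p)\le900n^2g(v)=900n^3\theta^7\le\delta.$$
This is a $\delta$-pair. Hence, whenever the complementarity phase is executed, some $j\in Z$ satisfies
$$\theta^7u_j<z_j^*\le u_j.\tag{11}$$
Unless this is the first main iteration, charge it to such an index $j$.

Since $j\in Z$, the bound $u_j$ was multiplied by $\theta$ at the end of the preceding main iteration. So different main iterations charged to $j$ start with different values of $u_j$, all of the form $z_j^0\theta^k$ with $k$ an integer. At most seven such values satisfy (11).

Moreover, (11) implies $z_j^*>0$. By complementarity this holds for at most $n$ indices. Adding the first main iteration gives the bound. $\square$

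### 3.3 Complexity analysis

We first check the output. Since $z^*\le u\le z^0$, Lemma 4 applies in step 3. It gives
$$z^0(p-f)\in\mathcal A_0,\qquad f\le\nu e,\qquad z^0p\le30n\,u.$$
The returned point $z=(x,s)$ therefore satisfies
$$s-Mx-q=\nu r^0,\qquad0\le z\le30n\,u+\nu z^0.$$
Its residual has norm at most $\nu E\le\varepsilon$. Using $\bar u^Tz^0\le2g(z^0)$ and the stopping rule, we also find
$$x^Ts\le900n^2g(u)+61n\,\nu\,g(z^0)\le\frac\varepsilon2+\frac\varepsilon2.$$
So $z$ is an $\varepsilon$-solution.

Each main iteration multiplies $g(u)$ by $\theta$, and $\log(1/\theta)=\Theta(\ell)$. The number of main iterations is thus at most
$$1+\frac{\log(1800n^2E/\varepsilon)}{\log(1/\theta)}=O\Big(1+\frac L\ell\Big).$$
By Lemma 4, the feasibility and centering phases of one main iteration take $O(\sqrt n\,\ell)$ inner iterations. In total they take $O(\sqrt n(L+\ell))$, and step 3 obeys the same bound. The factor $\ell$, and with it $\kappa$, has cancelled from the coefficient of $L$.

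By Lemma 6, there are $O(\min\{1+L/\ell,\ n\})$ complementarity phases. By Lemma 3, each takes $O(\sqrt{\Gamma n}\,\ell)$ steps of order $O(\ell)$. We have proved the following result.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix with $\kappa$ given. Suppose that $(P)$ has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$, for given $\rho_p,\rho_d>0$. Let $(x^0,s^0)=(\rho_pe,\rho_de)$, and put*
$$L=\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\varepsilon}\ge0,\qquad\ell=\log\big(2n(1+4\kappa)\big).$$
*Then the algorithm of Fig. 1 returns an $\varepsilon$-solution of $(P)$ after*
$$O\Big(\sqrt n\,L+\sqrt{(1+4\kappa)n}\ \min\{L+\ell,\ n\ell\}\Big)$$
*inner iterations, each of which uses one matrix of order $n$. If every right-hand side is counted as a separate linear system, the first term is unchanged and the second is multiplied by $\ell$. In particular, the number of linear systems is*
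$$O\big(\sqrt n\,L+n^{3/2}\sqrt{1+4\kappa}\ \ell^2\big).$$

**Remark.** The additive form does not depend on higher-order steps. For $\mathcal A=\mathcal A_0/u$, the perturbed problem (6) is a standard $P_*(\kappa)$-LCP of order $3n$. By the argument leading to (7), any strictly feasible point of it with gap at most $\delta/\Gamma$ gives a $\delta$-pair. Nothing more is required of the complementarity phase.

We may therefore use any feasible method that, started on the central path, reduces the gap by a factor $\rho\ge2$ with $O(T\log\rho)$ linear systems. The total number of systems is then
$$O\big(\sqrt n(L+\ell)+T\min\{L+\ell,\ n\ell\}\big).$$
With ordinary Newton steps one can take $T=(1+\kappa)\sqrt n$ by [4], or $T=n^{9/8}\sqrt{1+\kappa}$ by [11].

## 4. Concluding remarks

Theorem 1 keeps the starting point and the logarithm $L$ of [7, Theorem 2], and drops the conditions imposed there on $\|Me\|_\infty$ and $\|q\|_\infty$. It lowers the coefficient of $L$ from at least $(1+4\kappa)^{5/2}n$ to $O(\sqrt n)$, at an additive cost that depends only on $n$ and $\kappa$.

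The separation pays off when $L$ is large compared with $n\ell$. For smaller $L$ the bound is $O(\sqrt{\Gamma n}\,(L+\ell))$, and for $\kappa=0$ it has the classical order. The additive term is still a power of $\kappa$, so polynomial solvability for arbitrary handicap is not settled here. We have made no numerical experiments and have not optimized the constants.

Two questions seem worth further study. One is whether the factor $n^{3/2}$ in the additive term can be reduced. The other is whether Lemma 6 has a counterpart over symmetric cones.

## Appendix. Proof of Lemma 2

Let $\tau:=1/(20\sqrt\Gamma)$. Suppose that $z\in\mathcal A$, $z>0$ and $\|xs/\mu-e\|\le\tau$, where $\mu$ now denotes the current barrier parameter. Let
$$(1-\tau/\sqrt m)\,\mu\le\mu^+\le\mu.$$
We show that the full step satisfies $z^+>0$ and $\|x^+s^+/\mu^+-e\|\le\tau$. Repeating the step then proves the lemma. After scaling we may assume $\mu=1$, so that
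$$0.95e\le xs\le1.05e,\qquad\mu^+\ge0.95,\qquad\|r^1\|\le2\tau.$$

**The case $\kappa=0$.** Here $\Delta x^T\Delta s\ge0$ and $\Delta x_i\Delta s_i\le(r_i^1)^2/(4x_is_i)$. Hence
$$\|\Delta x\Delta s\|_1\le\frac{\|r^1\|^2}{2\cdot0.95}\le\tau\mu^+.$$
For $0\le t\le1$,
$$(x+t\Delta x)(s+t\Delta s)=(1-t)xs+t\mu^+e+t^2\Delta x\Delta s>0.$$
Both assertions follow.

**The general case.** We extend the path to complex values. Define
$$\mathcal W:=\{w\in\mathbf C^m:\|w-e\|<8\tau\},$$
$$\Omega:=\{z'=(x',s')\in\mathcal A+\mathrm i\mathcal L:\ \operatorname{Re}z'>0,\ x's'\in\mathcal W\},$$
and let $F:\Omega\to\mathcal W$ be the holomorphic map $F(z')=x's'$.

*Step 1: bounds on $\Omega$.* Let $z'\in\Omega$ and $w=x's'$, so that $0.6\le|w_i|\le1.4$. Write
$$\arg x_i'=\phi_i+\psi_i,\qquad\arg s_i'=\phi_i-\psi_i,$$
with $|\phi_i|,|\psi_i|<\pi/2$. Then $\arg w_i=2\phi_i$ and
$$\operatorname{Im}x_i'\ \operatorname{Im}s_i'=|w_i|(\sin^2\phi_i-\sin^2\psi_i).$$
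The real vector $\operatorname{Im}z'$ lies in $\mathcal L$, so it satisfies (1). Also $4|w_i|\sin^2\phi_i\le|w_i-1|^2$. Therefore
$$\sum_i|w_i|\sin^2\psi_i\le\Gamma\sum_i|w_i|\sin^2\phi_i\le16\Gamma\tau^2=\frac1{25}.\tag{12}$$
It follows that $\sin^2\phi_i,\sin^2\psi_i\le1/15$, and so $|\phi_i|,|\psi_i|\le\pi/8$. Thus $|z'|\le\sqrt2\,\operatorname{Re}z'$.

Lemma 1, applied to $z$ and $\operatorname{Re}z'$, gives $\bar z^T\operatorname{Re}z'\le2.45\,\Gamma m$. This yields the upper bound in
$$\frac z{7\Gamma m}\le|z'|\le4\Gamma m\,z.\tag{13}$$
The lower bound follows from the upper bound and $|x's'|\ge0.6e$. Hence $\Omega$ lies in a compact subset of $\{\operatorname{Re}z'>0\}$, and $F$ is proper.

*Step 2: $F$ is invertible.* We use the following theorem [17, Section 15.1]. A proper holomorphic map between connected open subsets of $\mathbf C^m$ is onto. All its regular values have the same finite number of preimages, and every critical value has fewer.

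If $w\in\mathcal W$ is real, then $\phi=0$, and (12) gives $\psi=0$. So every preimage of a real $w$ is real and positive. If two such points have the same products, their difference satisfies $\Delta x_i\Delta s_i<0$ in each pair where they differ. By (1) they coincide.

Thus $z$ is the only preimage of $xs$. The derivative of $F$ at $z$ is invertible, because (3) is uniquely solvable. Each component of $\Omega$ is mapped properly, and hence onto $\mathcal W$, so $\Omega$ is connected. The regular value $xs$ has one preimage. By the quoted theorem, $F$ has no critical values and is bijective. Its inverse is therefore holomorphic.

*Step 3: truncation.* For $|\zeta|\le3$ we have $\|xs+\zeta r^1-e\|\le7\tau$. So
$$z(\zeta):=F^{-1}(xs+\zeta r^1)$$
is holomorphic on a neighbourhood of this disc. Comparing coefficients in $x(\zeta)s(\zeta)=xs+\zeta r^1$ shows that its Taylor coefficients are the vectors $\Delta z^k$ defined by (4). Cauchy's estimate and (13) give $|\Delta z^k|\le4\Gamma m\,3^{-k}z$.

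The point $z(1)$ is real and positive, and all its products equal $\mu^+$. By (13) and the choice of $N$,
$$|z^+-z(1)|\le2\Gamma m\,3^{-N}z\le14\,\Gamma^2m^2\,3^{-N}z(1)\le\frac{\tau}{3\sqrt m}\,z(1).$$
Hence $z^+>0$ and $|x_i^+s_i^+/\mu^+-1|\le\tau/\sqrt m$ for every $i$. $\square$
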